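# Deterministic round complexity of distributed peak minimization over long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly $N$ devices can minimize the peak of their total demand over $S$ time slots, when each device has bounded loads and a convex constraint set given by an oracle. In each round all devices may query their oracles at once, and the target error is $\varepsilon$ per device. For deterministic algorithms with separation oracles for sets containing a small cube, we show that the optimal number of rounds is $S\min\{N,\varepsilon^{-2/3}\}$, up to logarithmic factors. The lower bound assumes $N\ge3$, a long horizon (roughly $S\ge\min\{N^3,\varepsilon^{-2}\}$), and $\varepsilon$ below an inverse logarithmic threshold. The upper bound also holds if each query solves the local problem of Notarnicola, Franceschelli and Notarstefano exactly. For that oracle, in the same regime, we prove the lower bound $S\min\{N,\varepsilon^{-1/2}\}$ up to logarithms, which is tight when $N\le\varepsilon^{-1/2}$.

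## I. Introduction

Demand side management asks many flexible devices to schedule their consumption so that the aggregate peak is small. Notarnicola, Franceschelli and Notarstefano [1] model this task as a convex min-max problem. In their algorithm each node repeatedly solves a local min-max problem, whose data are corrected by a subgradient step. They establish convergence (full proofs are in [2]) and report an $O(1/\sqrt t)$ decay in simulations. Since a node handles only its own variables, they propose the method for large networks and long horizons. This raises the question of how much sequential work any method needs as $N$ and $S$ grow.

Several upper bounds are available for error $\varepsilon$ per device. Below, a tilde hides powers of $\log(NS/\varepsilon)$.

- A tuned, centrally coordinated subgradient method needs $O(S/\varepsilon^2)$ rounds of the local problems of [1].
- Price-directed decomposition [3] needs $\tilde O(\varepsilon^{-2})$ rounds of local linear minimizations, hence $\tilde O(S/\varepsilon^2)$ rounds of separation queries. Even the $\tilde O(1/\varepsilon)$ iteration count known for box-simplex games [4] would translate only into $\tilde O(S/\varepsilon)$.
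- Dong, Jiang, Lee, Padmanabhan and Ye [5] solve block-structured convex programs with a number of separation queries nearly linear in the total dimension, here $NS$.

The work [5] is the closest to ours. Its lower bound adds up the costs of independent blocks. Such blocks can be treated simultaneously, so that argument gives only about $S$ rounds. Lower bounds for parallel convex optimization [6], [7] concern many queries to a single function. Those for coupled constraints in [8] concern smooth, strongly convex costs and do not grow with the local dimension. The exponent $2/3$ appears for matrix games in [9], with a different oracle and no dimension factor.

We make two contributions. The main one is a lower bound in which the horizon and a power of the accuracy *multiply*. In the long-horizon regime of Assumption 1, every deterministic algorithm needs
$$\tilde\Omega\big(S\min\{N,\varepsilon^{-2/3}\}\big)$$
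rounds of separation queries, even with a central coordinator and free communication. For $N\le\varepsilon^{-2/3}$ this is the total dimension $NS$, although $N$ queries are made per round. If the local problems of [1] are solved at unit cost, the same construction gives $\tilde\Omega(S\min\{N,\varepsilon^{-1/2}\})$.

The second contribution is an algorithm that uses $\tilde O(S\min\{N,\varepsilon^{-2/3}\})$ rounds with either oracle and for every horizon. Thus the first lower bound is tight. For the oracle of [1] and large $N$, we leave a gap between the exponents $1/2$ and $2/3$.

The construction uses three known devices: chains of hidden directions split among the summands [10], walls that hide such directions [7], and locks that are opened by guessing signs [11]. The algorithm combines the exponential potential of [3] with queries at tilted centroids of outer approximations, as in [5].

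Section II recalls the tools. Section III states the model and describes an adversary, which Section IV analyzes. Section V gives the matching algorithm.

## II. Preliminaries

Inequalities and minima between vectors are componentwise.

### A. Random signs and centroids

**Proposition 2.1** (Hoeffding [12]). *If $\omega$ has independent uniform $\pm1$ entries, $a\neq0$ and $t\ge0$, then $\Pr(a^\top\omega\ge t\|a\|_2)\le e^{-t^2/2}$.*

**Proposition 2.2** (Grünbaum's inequality for log-concave densities [13]). *Every closed halfspace containing the centroid of a log-concave probability density has probability at least $1/e$.*

Hence each side of a hyperplane through the centroid has mass at most $1-1/e<e^{-1/3}$.

### B. Soft maximum

For $\beta>0$ and $p\in\mathbb R^S$, let $V(p)=\beta\ln\sum_s e^{p_s/\beta}$. This function is convex, its gradient is a probability vector, and
$$\max_s p_s\le V(p)\le\max_s p_s+\beta\ln S,\qquad V(p+e)\le V(p)+\nabla V(p)^\top e+\frac{\|e\|_\infty^2}{2\beta}.\tag{1}$$
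The last inequality holds because $\beta\,e^\top\nabla^2V e$ is the variance of the entries of $e$ under $\nabla V$.

## III. Problem Set-up and Adversary

### A. Min-max optimization set-up

The problem of [1] is
$$P^\star=\min_{x^1\in X_1,\dots,x^N\in X_N}\ \max_{s\in\{1,\dots,S\}}\ \sum_{i=1}^N g_{is}(x^i_s).\tag{2}$$
The sets $X_i\subseteq[-1,1]^S$ are nonempty, convex and compact. The functions $g_{is}:\mathbb R\to\mathbb R$ are convex, with $|g_{is}|\le1$ on $[-1,1]$. We write $g_i(x)=(g_{is}(x_s))_s$. An *$\varepsilon$-solution* is a feasible point with peak at most $P^\star+\varepsilon N$.

The functions are known. The sets are accessed in one of two ways.

**Separation model.** Each $X_i$ contains an unknown cube of side $1/S$. Given $c$, the oracle confirms that $c\in X_i$, or returns a linear inequality valid on $X_i$ and violated by $c$.

**Allocation model.** Given $y\in\mathbb R^S$, the oracle returns a primal-dual optimal pair $((x,\rho),\mu)$ of
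$$\min_{x,\rho}\ \rho\qquad\text{subject to}\quad x\in X_i,\quad g_i(x)+y\le\rho\mathbf 1.\tag{3}$$
That is, $(x,\rho)$ is feasible, $\mu$ is a probability vector, and $\mu^\top(g_i(x')+y)\ge\rho$ for all $x'\in X_i$.

In a *round*, each node makes at most one query. Queries and output are arbitrary deterministic functions of the earlier answers at all nodes. Arithmetic and communication are free, and we may assume that no node repeats a query. Let $T_{\rm sep}$ and $T_{\rm all}$ be the least numbers of rounds that guarantee an $\varepsilon$-solution for every instance and all legal answers.

An iteration of [1] is one round of the allocation model, with $y^i=\sum_{j\in\mathcal N_i}(\lambda^{ij}-\lambda^{ji})$.

Set $L=\lceil4\sqrt{\ln(NS)}\,\rceil$. The lower bounds concern the following regime.

**Assumption 1.** $N\ge3$, $\ 0<\varepsilon\le1/(1500L)$, and $S\ge10^4L^4\min\{N^3,\varepsilon^{-2}\}$.

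### B. Parameters and notation

The idea of the construction is as follows. Some nodes are forced to produce an imbalance $u_1$. Group $k$ can exchange $u_k$ for a new imbalance $u_{k+1}$, and the last group can cancel $u_K$. To make its exchange, a node must find a private key, which takes about $S$ queries. The key stays hidden until $u_k$ is known, so the groups must work one after another.

Fix an integer $K\ge1$ and a real $R$ such that
$$3K\le N,\qquad 10^4L^4K^3\le S,\qquad 2\le R\le10\sqrt K.\tag{4}$$
Define
$$\theta=\frac1{20K},\qquad J=100K^2,\qquad B=4L^2J=\frac{L^2}{\theta^2},\qquad \Delta=\frac R{\sqrt B},$$
$$m=\Big\lfloor\frac S4\Big\rfloor,\qquad M=\Big\lfloor\frac S{4B}\Big\rfloor,\qquad Q=\Big\lfloor\frac{MJ}8\Big\rfloor,\qquad n=\Big\lfloor\frac N{3K}\Big\rfloor.$$
From (4) and $L\ge4$ we get
$$\Delta\le\frac1{2L\sqrt K},\qquad \kappa:=L\sqrt{\frac Km}\le\frac\theta8,\qquad MJ\ge\frac S{32L^2}\ge300L^2,\qquad Q\ge\frac S{512L^2}.\tag{5}$$

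**Slots.** Block $0$, the *signal block*, has $n_0=m$ pairs of slots. Blocks $b=1,\dots,M$, the *key blocks*, have $n_b=B$ pairs each. Any remaining slots belong to no block. Let $\mathcal B=[-\bar x,\bar x]$, where $\bar x_s=2$ on the signal block and $\bar x_s=R$ elsewhere. Until the proof of Theorem 4.4, we work in the allocation model with $X_i\subseteq\mathcal B$ and $g_i(x)=x$.

Write block $b$ of $x$ as $x_b=(x_b^+,x_b^-)$. For $\sigma\in[-1,1]^{n_b}$, set
$$x_b[\sigma]=\frac{(\mathbf 1+\sigma)^\top x_b^++(\mathbf 1-\sigma)^\top x_b^-}{2n_b},\qquad h_b(x)=x_b[0],\qquad \bar h(x)=\frac1M\sum_{b=1}^M h_b(x).$$
Thus $x_b[\sigma]$ is a weighted average of the entries of $x_b$, and it is affine in $\sigma$. If $x_b=(z,-z)$, it equals $\sigma^\top z/n_b$.

For a compact set $Y$, let
$$Y^\uparrow=\{x\in\mathcal B:\ x\ge x'\text{ for some }x'\in\operatorname{conv}Y\}.$$

**Nodes.** There are $n$ *sources* and $K$ groups $G_1,\dots,G_K$ of $n$ nodes each. The other nodes, at least $Kn$ of them, are *absorbers*.

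Draw $u_1,\dots,u_K\in\{\pm1\}^m$ and put $u_{K+1}=0$. For each node of each group, draw $v_{bj}\in\{\pm1\}^B$ and $\omega_{bj}\in\{\pm1\}$ for $1\le b\le M$ and $1\le j\le J$. All these signs are independent and uniform, and we suppress the node index. The *target* $\xi^i$ of $i\in G_k$ is zero outside the blocks, and
$$\xi^i_0=(u_{k+1}-u_k,\ u_k-u_{k+1}),\qquad \xi^i_b=(w_b,-w_b),\qquad w_b=\frac R{L\sqrt J}\sum_{j=1}^J\omega_{bj}v_{bj}.$$

A source has the set $\{\xi^{\rm src}\}^\uparrow$, where $\xi^{\rm src}$ equals $(u_1,-u_1)$ on the signal block and zero elsewhere. An absorber has the set $Y^\uparrow$, where $Y$ consists of the points that equal some $(z_b,-z_b)$ with $\|z_b\|_\infty\le R$ on each key block, and zero elsewhere. The sets of the group nodes are built during the interaction.

### C. Adversary description

The next lemma lets the adversary answer a query while committing to only one point and one inequality.

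**Lemma 3.1.** *Let $\mathcal H$ be a nonempty compact family of inequalities $a^\top x\ge-\eta$, with $a\ge0$, $a\ne0$ and $\eta\ge0$. For every $y$ there are an answer $((x,\rho),\mu)$ and a member of $\mathcal H$, called its cut, such that:*

1. *$x\in\mathcal B$ satisfies all of $\mathcal H$;*
2. *the answer is legal for every convex compact $X\subseteq\mathcal B$ that contains $x$ and satisfies the cut.*

*Proof.* Let $\rho_0=\max_s(y_s-\bar x_s)$, the optimal value of (3) over $\mathcal B$. For $\rho\ge\rho_0$, the largest $x\in\mathcal B$ with $x+y\le\rho\mathbf 1$ is $x(\rho)=\min\{\rho\mathbf 1-y,\bar x\}$. Take the least $\rho\ge\rho_0$ for which $x=x(\rho)$ satisfies $\mathcal H$. It exists because $\bar x$ satisfies $\mathcal H$.

If $\rho=\rho_0$, choose any cut. Otherwise, take members of $\mathcal H$ violated by $x(\rho_l)$ for a sequence $\rho_l\uparrow\rho$, and let the cut $(a,\eta)$ be a limit point of these. Then $a^\top x=-\eta<a^\top\bar x$, so some $s$ has $a_s>0$ and $x_s<\bar x_s$. Hence $x(\rho')$ violates the cut whenever $\rho_0\le\rho'<\rho$.

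In both cases, $(x,\rho)$ solves the linear program (3) over the part of $\mathcal B$ that satisfies the cut. Let $\mu$ be an optimal multiplier. The optimality conditions remain true on every subset containing $x$. ∎

We fix a rule for the choices in Lemma 3.1, depending only on $(\mathcal H,y)$. A node of $G_k$ uses three kinds of inequalities, called signal walls, key walls and locks:
$$x_0[\sigma]\ge-2L\|\sigma\|_2/m,\qquad \sigma\in[-1,1]^m,\tag{6}$$
$$\pi^\top x_b\ge-R\|\pi^+-\pi^-\|_2,\qquad b\ge1,\ \ \pi=(\pi^+,\pi^-)\text{ a probability vector},\tag{7}$$
$$x_0[\Delta u_k]+x_b[\omega v_{bj}]\ge-2\Delta\theta,\qquad b\ge1,\ \ j\le J,\ \ \omega=\pm1.\tag{8}$$
The walls include $h_b\ge0$ for $b=0,\dots,M$. Locks are identified by their labels $(b,j,\omega)$.

The interaction has $K$ phases of $Q$ rounds each. A node whose set is already fixed answers by a fixed legal rule for that set.

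> **Adversary at node $i\in G_k$**
>
> **Before phase $k$.** Answer by Lemma 3.1, using all walls (6) and (7).
>
> **In phase $k$.** Start with the family consisting of the cuts already delivered at $i$, the walls (6) with $\sigma\perp u_k$, the inequalities $h_b\ge0$, and all locks (8).
>
> For each query, apply Lemma 3.1. If the cut is a lock whose sign $\omega_{bj}$ has not been inspected, inspect that sign and permanently delete the lock $(b,j,-\omega_{bj})$. If this deletes the cut, recompute the answer in the same way. Otherwise deliver it.
>
> **After phase $k$.** Let $Y_i$ consist of $0$ and the points delivered at $i$ so far. Fix $X_i=(Y_i\cup\{\xi^i\})^\uparrow$.

Notice that $u_k$, and the vectors $v_{bj}$ of the nodes in $G_k$, are unused before phase $k$. Until that phase ends, the signs $\omega_{bj}$ are used only when inspected.

## IV. Lower Bound Analysis

Fix a deterministic algorithm with at most $KQ$ rounds, and pad it to exactly $KQ$. We show that its transcript fits two instances with very different optimal peaks.

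Call a point *early* if it is delivered at $i\in G_k$ before phase $k$. An early point $x$ satisfies all of (7). By the minimax theorem,
$$\max_{\|z\|_2\le R}\min_\pi\ \pi^\top\big(x_b-(z,-z)\big)=\min_\pi\big(\pi^\top x_b+R\|\pi^+-\pi^-\|_2\big)\ge0.$$
We can therefore fix $z_b(x)$, depending only on $x$, such that
$$x_b\ge(z_b(x),-z_b(x)),\qquad\|z_b(x)\|_2\le R.\tag{9}$$
Put $U=u_1+\dots+u_K$ and $\alpha_k=u_k^\top U/m$.

**Lemma 4.1.** *With positive probability, the following hold for all $k$, all $i\in G_k$ and all $b,j\ge1$.*

- (a) *$\|U\|_\infty\le L\sqrt K$, $\ |\alpha_k-1|\le\kappa$, and $|u_k^\top u_{k+1}|\le\kappa m$.*
- (b) *Every cut (6) delivered at $i$ has $|\sigma^\top u_k|\le L\|\sigma\|_2$ and $|\sigma^\top u_{k+1}|\le L\|\sigma\|_2$.*
- (c) *$\|w_b\|_\infty\le R$ and $\omega_{bj}v_{bj}^\top w_b\ge\Delta B$.*
- (d) *Every cut (7) on block $b$ delivered at $i$ has $|(\pi^+-\pi^-)^\top w_b|\le R\|\pi^+-\pi^-\|_2$.*
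- (e) *Every early point $x$ of $i$ has $|v_{bj}^\top z_b(x)|\le LR$.*
- (f) *Fewer than $MJ/2$ signs are inspected at $i$.*

*Proof.* We obtain (a)–(e) from at most $10NS^3$ applications of Proposition 2.1 with $t=L$. Each fails with probability at most $2e^{-L^2/2}\le2(NS)^{-8}$.

Item (a) and the first part of (c) are direct.

For (b), a cut first delivered before phase $k$ is independent of $u_k$ and $u_{k+1}$. A cut first delivered in phase $k$ has $\sigma\perp u_k$ and is independent of $u_{k+1}$.

For the second part of (c), write
$$\omega_{bj}v_{bj}^\top w_b=\frac R{L\sqrt J}\Big(B+\sum_{l\ne j}\omega_{bj}\omega_{bl}\,v_{bj}^\top v_{bl}\Big).$$
The sum consists of $(J-1)B$ independent signs, so outside the failure event it is at least $-L\sqrt{JB}=-B/2$. The claim follows since $R/(2L\sqrt J)=\Delta$.

For (d) and (e), the cuts and points delivered before phase $k$ are independent of the node's vectors $v_{bj}$ and signs $\omega_{bj}$. The only new key walls in phase $k$ are $h_b\ge0$, for which $\pi^+=\pi^-$.

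For (f), given the past, each inspection keeps the current cut with probability $1/2$, and this ends the query. So at most $Q\le MJ/8$ inspections keep their cut. If $l=\lceil MJ/2\rceil$ inspections occur, then $l$ fair tosses have produced at most $l/4$ successes. By Proposition 2.1 and (5), this has probability at most $e^{-l/8}\le e^{-L^2}$ at each node.

The sum of all these failure probabilities is less than one. ∎

From now on we fix an outcome satisfying Lemma 4.1. The *low instance* consists of the sets defined above. The *high instance* is the same, except that $X_i=Y_i^\uparrow$ for $i\in G_K$.

**Lemma 4.2.** *Every answer is legal for both instances.*

*Proof.* Only the answers at $i\in G_k$ up to the end of phase $k$ need checking. Cuts have nonnegative coefficients. By Lemma 3.1, it therefore suffices to show that $Y_i$ and $\xi^i$ satisfy every cut delivered at $i$. This is clear for the point $0$.

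An early point satisfies all walls. It also satisfies all locks, since (6), (9) and item (e) give
$$x_0[\Delta u_k]\ge-\frac{2L\Delta}{\sqrt m}\ge-\Delta\theta,\qquad x_b[\pm v_{bj}]\ge-\frac{LR}B=-\Delta\theta.$$

During phase $k$ the family only shrinks. A point delivered in that phase thus satisfies the family left at its end, which contains every delivered cut.

The target lies in $\mathcal B$ by (c), and it satisfies the delivered walls by (b) and (d). A delivered lock has $\omega=\omega_{bj}$. By (a) and (c),
$$\xi^i_0[\Delta u_k]+\xi^i_b[\omega_{bj}v_{bj}]\ge-\Delta(1+\kappa)+\Delta\ge-2\Delta\theta.\qquad∎$$

To separate the two instances, consider the linear function
$$\Lambda(x)=2h_0(x)+x_0[\Delta U]+3\bar h(x).$$
We have $\|\Delta U\|_\infty\le1/2$, so the coefficients of $\Lambda$ are nonnegative. They sum to $6$.

**Lemma 4.3.** *Every feasible point of the high instance satisfies $\Lambda(\sum_i x^i)\ge n\Delta/2$.*

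*Proof.* Since $\Lambda$ is linear and nondecreasing, it suffices to bound it on the points that generate each set. For absorbers it vanishes on these points. For sources it equals $\Delta\alpha_1\ge3\Delta/4$. We claim that $\Lambda\ge-4\Delta\theta$ for every node of every $G_k$. This is clear at $0$, and three cases remain.

*Targets.* These occur only for $k<K$, and then $\Lambda(\xi^i)=\Delta(\alpha_{k+1}-\alpha_k)\ge-2\Delta\kappa$.

*Early points.* We have $\|U\|_2^2=m\sum_k\alpha_k\le2Km$, and so
$$2L\|\Delta U\|_2/m\le2\sqrt2\,\Delta\kappa\le\Delta\theta.\tag{10}$$
The wall with $\sigma=\Delta U$, together with $h_b\ge0$, gives $\Lambda(x)\ge-\Delta\theta$.

*Points delivered in phase $k$.* By (f), more than half of the key blocks have an uninspected sign at the end of the phase. All $h_b(x)$ are nonnegative, so one of these blocks has $h_b(x)\le2\bar h(x)$. The point $x$ satisfies both locks of an uninspected sign in this block. Averaging the two locks yields
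$$x_0[\Delta u_k]+2\bar h(x)\ge-2\Delta\theta.\tag{11}$$
Let $U'=U-\alpha_ku_k$. Then $U'\perp u_k$, $\|U'\|_2\le\|U\|_2$, and $\|\Delta U'\|_\infty\le2\Delta L\sqrt K\le1$. The wall with $\sigma=\Delta U'$ therefore belongs to the family, and (10) gives $x_0[\Delta U']\ge-\Delta\theta$. Adding $\alpha_k$ times (11), we obtain
$$\alpha_kh_0(x)+x_0[\Delta U]+2\alpha_k\bar h(x)\ge-(2\alpha_k+1)\Delta\theta.$$
Since $0<\alpha_k\le5/4$ and $h_0(x),\bar h(x)\ge0$, the claim follows.

Summing over all nodes gives at least $n\Delta(3/4-4K\theta)\ge n\Delta/2$. ∎

We can now prove the main result.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that, under Assumption 1, the deterministic round complexities satisfy*
$$T_{\rm sep}\ge\frac{cS}{L^2}\min\{N,(L\varepsilon)^{-2/3}\},\qquad T_{\rm all}\ge\frac{cS}{L^2}\min\{N,(L\varepsilon)^{-1/2}\}.$$
*Both bounds hold already for polytopes $X_i$ and linear functions $g_{is}$.*

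*Proof.* Since $n\ge N/(6K)$, we have
$$\Gamma:=\frac{n\Delta}{24}\ge\frac{NR}{2880LK^2}.\tag{12}$$
In each model we will turn the two instances into normalized ones with the same transcript. The low instance will have $P^\star\le0$, and every feasible point of the high instance will have peak at least $\Gamma$.

A correct algorithm returns the same point on both instances, and that point must be feasible for the high one. Its error on the low instance is then at least $\Gamma$. Hence $\Gamma>\varepsilon N$ forces more than $KQ\ge KS/(512L^2)$ rounds.

*Allocation model.* Take $R=2$ and $K=\lfloor\min\{N/3,(1500L\varepsilon)^{-1/2}\}\rfloor$. Assumption 1 gives $K\ge1$ and (4), and (12) gives $\Gamma>\varepsilon N$.

In the low instance, let each source choose $\xi^{\rm src}$ and each group node its target. The signal blocks telescope to zero. Each key can be cancelled by its own absorber, so $P^\star\le0$. In the high instance, Lemma 4.3 gives peak at least $n\Delta/12$. Dividing all coordinates by $2$ yields the required normalization and the gap $\Gamma$.

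*Separation model.* Take $K=\lfloor\min\{N/3,(1500L\varepsilon)^{-2/3}\}\rfloor$ and $R=10\sqrt K$. Again $K\ge1$, (4) holds, and $\Gamma>\varepsilon N$. In both instances, replace $X_i$ by
$$X_i'=X_i\cap\{x:\bar h(x)\le h_0(x)\}.$$
Let the load be $x_s/2$ on signal slots and zero on all other slots.

A separation query $c$ is answered as follows. If $c\notin\mathcal B$ or $\bar h(c)>h_0(c)$, return the violated inequality. Otherwise, give $y=-c$ to the adversary and obtain $((x,\rho),\mu)$.

- If $\rho\le0$, then $c\ge x$. Since $X_i$ is upward closed in $\mathcal B$, we have $c\in X_i'$, and we confirm this.
- If $\rho>0$, return the inequality $\mu^\top x'\ge\mu^\top c+\rho$.

A separation algorithm thus becomes an allocation algorithm with the same number of rounds, and Lemmas 4.2 and 4.3 apply to it.

The points $\xi^{\rm src}$, $\xi^i$ and $0$ all have $\bar h=h_0=0$. Letting the absorbers choose $0$ shows that $P^\star\le0$ in the low instance. In the high instance, the total $x=\sum_ix^i$ satisfies
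$$n\Delta/2\le\Lambda(x)\le5h_0(x)+x_0[\Delta U].$$
Some signal coordinate of $x$ is therefore at least $n\Delta/12$, and the peak is at least $\Gamma$.

Finally, every $X_i'$ contains all points with signal coordinates in $[1,2]$ and other coordinates in $[0,1]$. Divide coordinate $s$ by $\bar x_s$. The sets then lie in $[-1,1]^S$ and contain a cube of side $1/R\ge1/S$, and each $g_{is}$ is the identity or zero. ∎

**Remark 4.5.** In [1] the allocations sum to zero, so $\sum_i\rho^i$ is at least the peak of the returned schedules. These schedules are feasible for the high instance. On the low instance, the cost error $\sum_i\rho^i(t)-P^\star$ studied in [1] thus exceeds $\varepsilon N$ in each of the first $KQ$ iterations. Such an instance exists for every graph and every deterministic step-size rule.

## V. A Matching Algorithm

In this section $S\ge2$ and $0<\varepsilon\le1/2$. Assumption 1 is not needed.

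### A. A common form for both oracles

In the separation model, let $Z_i=\{(x,\ell):x\in X_i,\ g_i(x)\le\ell\le2\cdot\mathbf 1\}$ and $\Pi(x,\ell)=\ell$. In the allocation model, let $Z_i$ be the projection of this set onto $\ell$, and let $\Pi$ be the identity. In both cases $Z_i\subseteq[-1,2]^d$ is convex and compact, with $d\le2S$, and it contains a cube of side $1/S$.

Call $\zeta\in Z_i$ *certified* if we know some $x\in X_i$ with $g_i(x)\le\Pi\zeta$. Convex combinations of certified points are certified.

One query suffices to *test* a point $\zeta\in[-1,2]^d$. The test either certifies $\zeta$, or fails and gives a halfspace containing $Z_i$ with $\zeta$ on its boundary. In the separation model this is immediate, because $g_i$ is known. In the allocation model, query $y=-\zeta$. If $\rho\le0$, the returned schedule certifies $\zeta$. Otherwise $\mu^\top\ell>\mu^\top\zeta$ on $Z_i$.

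Put $A=d\ln(9S/\varepsilon)$. Shrinking the cube toward a point $\zeta\in Z_i$ by the factor $\varepsilon/3$ shows that
$$Z_i\text{ contains a set of volume }3^de^{-A}\text{ within }\ell_\infty\text{-distance }\varepsilon\text{ of }\zeta.\tag{13}$$
The following lemma is the classical center-of-gravity method.

**Lemma 5.1.** *Given a probability vector $\mu$, node $i$ can find a certified $q_i$ with $\mu^\top\Pi q_i\le\min_{\zeta\in Z_i}\mu^\top\Pi\zeta+\varepsilon$ in $\lfloor3A\rfloor+1$ tests.*

*Proof.* Start from $[-1,2]^d$ and repeatedly test the centroid $c$ of the current polytope. If the test fails, intersect with the returned halfspace. Otherwise intersect with $\{\mu^\top\Pi\zeta\le\mu^\top\Pi c\}$. By Proposition 2.2, the final volume is below $3^de^{-A}$. So some point of the set (13) around a minimizer has been removed. Only a certified centroid of smaller cost can remove such a point. Return the best certified centroid. ∎

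### B. Algorithm description

The algorithm checks a proposed level $P\in[-1,2]$ for the peak per device. It keeps polytopes $O_i\supseteq Z_i$ and refines them as long as more than a fraction $\delta$ of the nodes supply cuts. When fewer do, it replaces the proposals of those nodes by best responses and takes a short step.

For $\nu\in\mathbb R^S_+$, define
$$H(\nu)=\frac1N\sum_{i=1}^N\ln\int_{O_i}\exp\big(-\nu^\top(\Pi\zeta-P\mathbf 1)\big)\,d\zeta.$$
For points $p_1,\dots,p_N$, write $\bar p=\frac1N\sum_i\Pi p_i$. Set
$$\delta=\varepsilon^{2/3},\qquad\beta=\frac{\varepsilon}{\ln S},\qquad\tau=\frac{\varepsilon^{2/3}}{9\ln S}.$$

> **Level Check$(P)$**
>
> **States:** $O_i=[-1,2]^d$, and certified points $p_i$ obtained from Lemma 5.1 with any $\mu$.
>
> **Repeat** $\lceil\tau^{-1}\ln(3/\varepsilon)\rceil$ times:
>
> (S1) Set $\mu=\nabla V(\bar p)$. Compute all $q_i$ by Lemma 5.1. Add the inequality $\mu^\top\Pi\zeta\ge\mu^\top\Pi q_i-\varepsilon$ to $O_i$.
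>
> (S2) If $\inf H<d\ln3-A$, stop and reject $P$. Otherwise let $\nu$ minimize $H$. Each node tests the centroid $c_i$ of the density on $O_i$ proportional to $e^{-\nu^\top\Pi\zeta}$. If its test fails, it intersects $O_i$ with the returned halfspace. If more than $\delta N$ tests fail, repeat (S2).
>
> (S3) Let $\tilde c_i=c_i$ if the last test of node $i$ succeeded, and $\tilde c_i=q_i$ otherwise. Set $p_i\leftarrow(1-\tau)p_i+\tau\tilde c_i$.
>
> **Return** the schedules that certify the $p_i$.

### C. Algorithm analysis

**Lemma 5.2.** *Step (S2) is well defined, and its centroids satisfy $\bar c\le P\mathbf 1$. No level $P\ge P^\star/N+\varepsilon$ is rejected. Over the entire run, (S2) is repeated at most $3A/\delta+1$ times.*

*Proof.* Put $\phi(\nu)=\frac1N\sum_i\min_{\zeta\in O_i}\nu^\top(\Pi\zeta-P\mathbf 1)$. Suppose $\phi(\nu)\ge0$ for some nonzero $\nu\ge0$. Then $H(t\nu)\to-\infty$ as $t\to\infty$, by dominated convergence, and $P$ is rejected.

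Otherwise $H(t\nu)/t\to-\phi(\nu)>0$ along every ray of the orthant, since each $O_i$ has interior. The convex function $H$ then attains its minimum on the orthant. At a minimizer, $0\le\nabla H=P\mathbf 1-\bar c$.

If $P\ge P^\star/N+\varepsilon$, restrict the integrals to the sets (13) around an optimal solution. This gives $H(\nu)\ge d\ln3-A$ for all $\nu\ge0$, so $P$ is not rejected.

Initially $\inf H\le H(0)=d\ln3$, and $\inf H$ never increases. By Proposition 2.2, each failed test lowers $H$ at the current minimizer by at least $1/(3N)$. Each repetition therefore lowers $\inf H$ by at least $\delta/3$, which proves the last claim. ∎

**Lemma 5.3.** *If $P$ is not rejected, the returned schedules have peak at most $N(P+4\varepsilon)$.*

*Proof.* In (S3), let $e=\frac1N\sum_i\Pi(\tilde c_i-c_i)$. At most $\delta N$ terms are nonzero, so $\|e\|_\infty\le3\delta$. Each $c_i$ satisfies the inequality added in (S1), so $\mu^\top e\le\varepsilon$.

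The new average is $\bar p^{\,+}=(1-\tau)\big(\bar p+\frac{\tau}{1-\tau}e\big)+\tau\bar c$. By convexity, (1) and $\tau\le1/2$,
$$V(\bar p^{\,+})\le(1-\tau)V(\bar p)+\tau\mu^\top e+\frac{9\tau^2\delta^2}{\beta}+\tau V(\bar c).$$
Here $9\tau\delta^2/\beta=\varepsilon$, and $V(\bar c)\le P+\varepsilon$ by Lemma 5.2. Therefore
$$V(\bar p^{\,+})-P-3\varepsilon\le(1-\tau)\big(V(\bar p)-P-3\varepsilon\big).$$
The bracket is initially at most $3$, so it is at most $\varepsilon$ at the end. The claim follows from (1). ∎

**Theorem 5.4.** *For all $N\ge1$, $S\ge2$ and $0<\varepsilon\le1/2$, both $T_{\rm sep}$ and $T_{\rm all}$ are*
$$O\Big(S\,\ln\frac S\varepsilon\,\ln\frac1\varepsilon\cdot\min\Big\{N,\ \varepsilon^{-2/3}\ln S\,\ln\frac1\varepsilon\Big\}\Big).$$
*Consequently, under Assumption 1,*
$$T_{\rm sep}=\tilde\Theta\big(S\min\{N,\varepsilon^{-2/3}\}\big).$$
*If in addition $N\le\varepsilon^{-1/2}$, then $T_{\rm all}=\tilde\Theta(NS)$.*

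*Proof.* By Lemmas 5.1 and 5.2, one level check takes $O\big(A/\delta+A\tau^{-1}\ln(3/\varepsilon)\big)$ rounds.

Alternatively, run only (S2), until $P$ is rejected or no test fails. Every round with a failure lowers $\inf H$ by at least $1/(3N)$, so this takes $O(NA)$ rounds. If no test fails, the certified centroids give peak at most $NP$.

Use the faster of the two checks, and bisect on $P\in[-1,2]$. The level $2$ is never rejected, and the lower endpoint always stays below $P^\star/N+\varepsilon$. After $O(\ln(1/\varepsilon))$ checks we have a non-rejected level of at most $P^\star/N+2\varepsilon$. Its schedules have peak at most $P^\star+6\varepsilon N$. Replacing $\varepsilon$ by $\varepsilon/6$ gives the upper bound. The remaining claims follow from Theorem 4.4. ∎

**Remark 5.5.** The exponent $2/3$ balances two costs. Refining the outer polytopes takes $\tilde O(S/\delta)$ rounds in total. Compensating for the nodes whose tests fail takes $\tilde O(\delta^2/\varepsilon^2)$ best responses, each costing $\tilde O(S)$ rounds. The algorithm uses a coordinator and exact centroids, and we make no claim about its arithmetic or communication cost.

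## VI. Conclusions

For long horizons, deterministic peak minimization with separation oracles takes $S\min\{N,\varepsilon^{-2/3}\}$ rounds, up to logarithmic factors. For deterministic methods built on the local problem of [1], the $S/\varepsilon^2$ subgradient guarantee can be lowered to $\tilde O(S/\varepsilon^{2/3})$. In the same regime it cannot be lowered below $\tilde\Omega(S\min\{N,\varepsilon^{-1/2}\})$.

Three questions are not settled here: the exact exponent in the allocation model for large $N$, the power of randomized algorithms, and the complexity for structured sets such as the thermal models of [1].
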